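# Approximate Gradient Coding with Optimal Variance and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasgow and Wootters analyzed gradient codes whose $n$ data blocks are the vertices, and whose machines are the edges, of a vertex-transitive expander. For replication factor $d$, straggling probability $p$ and near-optimal expansion, they bound the variance of each decoded coefficient by $p^{d-o(d)}+6/n$. Their bound on the norm of the covariance matrix is never below $24$. We show that both quantities equal $(1+o(1))p^d$ as $d\to\infty$, uniformly in $n$, which matches the lower bound for unbiased schemes. The variance estimate holds for every vertex-transitive graph, and the covariance estimate needs only an exponentially small spectral gap. We then prove the same estimates without symmetry, for biregular spectral expanders with up to $\Theta(d)$ blocks per machine. This gives deterministic codes with optimal covariance under random stragglers and error $O(1/d)$ under adversarial stragglers.

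## I. Introduction

Suppose that a server wants to minimize $f=\sum_{i=1}^n f_i$, where $f_i$ is the loss on the $i$th of $n$ equal blocks of data. It divides the gradient computations among $m$ machines. Some machines, the *stragglers*, do not answer in time. Gradient coding [2] protects against them by storing every block at several machines. A code is given by an assignment matrix $A\in\mathbb R^{n\times m}$, and machine $j$ reports $\sum_i A_{ij}\nabla f_i$. The *replication factor* $d$ is the average number of nonzero entries in a row.

**Definition I.1 (Optimal Decoding).** Given the set $S$ of stragglers, let $w^*$ minimize $|Aw-\mathbf 1|_2$ over vectors $w$ that vanish on $S$, and put $\alpha^*=Aw^*$. The server weights the reports by $w^*$ and obtains $\sum_i\alpha_i^*\nabla f_i$.

**Definition I.2 (Decoding Errors).** The *random decoding error* is $\frac1n\mathbb E|\alpha^*-\mathbf 1|_2^2$, where each machine straggles independently with probability $p$. The *adversarial decoding error* at fraction $q$ is the maximum of $\frac1n|\alpha^*-\mathbf 1|_2^2$ over $|S|\le qm$.

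The random decoding error does not determine the noise in a gradient step, since the entries of $\alpha^*$ may be correlated. The best constant in the inequality
$$\mathbb E\Big|\sum_i(\alpha_i^*-\mathbb E\alpha_i^*)g_i\Big|_2^2\le \text{const}\cdot\sum_i|g_i|_2^2\qquad\text{for all }g_1,\dots,g_n$$
is the operator norm $|\mathrm{Cov}(\alpha^*)|_2$. For any scheme normalized to have mean $\mathbf 1$, the random decoding error is at least $p^d/(1-p^d)$ [1, Appendix A], and hence so is this norm.

The main theorem of Glasgow and Wootters [1, Theorem IV.1] concerns the incidence matrix of a vertex-transitive graph with spectral gap $\lambda$. It assumes $\lambda>1.5$ and three further conditions, which involve a parameter $\epsilon>0$. It bounds the bias and the variance of $\alpha_i^*$ by
$$V=\frac6n+\frac{e^2p^{\lambda(1-1/(3+\epsilon))}}{(1-pe^{1/\lambda})^2},$$
and the covariance norm by $2k^2V^2+24$, where $k$ grows like $\log n$. The first bound approaches $p^d$ only for nearly perfect expanders of exponential size. The second does not tend to zero.

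**Question 1.** *Which assignments attain $(1+o(1))p^d$ both in decoding error and in covariance norm?*

### A. Contributions

In this summary $p$ is fixed and $d\to\infty$.

1. **Optimal error for every vertex-transitive graph.** Theorem IV.1 shows that the random decoding error lies between $p^d$ and $(1+1/d)p^d$. There is no condition on expansion or on $n$. The order $1/d$ of the correction is best possible.

2. **Optimal covariance.** The same theorem gives $|\mathrm{Cov}(\alpha^*)|_2=(1+o(1))p^d$ whenever $\lambda\ge p^{d/300}$. Thus, for large $d$, all three conclusions of [1, Theorem IV.1] hold in asymptotically exact form under weaker hypotheses.

3. **Many blocks per machine, without symmetry.** Glasgow and Wootters ask for a way to control variance and covariance when machines hold more than two blocks [1, Section IX]. Theorem V.1 does so for up to $(1-p)d/150$ blocks per machine, under a spectral condition that can be checked in polynomial time. It gives $\mathrm{Cov}(\alpha^*)=p^dI$ up to an exponentially small relative error.

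4. **Deterministic codes for both straggler models.** For fixed $d$, matrices satisfying this condition can be built in deterministic polynomial time. They can be chosen to have adversarial error $O(1/d)$ (Corollary VI.1).

Our results require $d$ to be large, and we have not optimized constants. They do not replace the bounds of [1] for small $d$.

### B. Related Work

| Result | Assignments covered | Random error | Covariance norm | Adversarial error, $q=p$ |
|---|---|---|---|---|
| [2], [4] | fractional repetition | $p^d$ | $p^d(1-p^d)$ | $p$ |
| [1] | vertex-transitive, $\lambda=d-o(d)$ | $p^{d-o(d)}+6/n$ | $\le 24+2k^2V^2$ | $\le\frac{(1+o(1))p}{2(1-p)}$ |
| [5] | random biregular | $p^{d-o(d)}$ | – | $\Theta(p/d)$ |
| Theorem IV.1 | all vertex-transitive | $\le(1+1/d)p^d$ | $(1+o(1))p^d$ if $\lambda\ge p^{d/300}$ | as in [1], given $\lambda$ |
| Theorem V.1 | biregular expanders | $(1+o(1))p^d$ | $(1+o(1))p^d$ | down to $O(p/d)$ |

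*Table I. Comparison with earlier work. Covariances are indexed by blocks; see also Remark V.2.*

Gradient coding was introduced in [2], and its approximate form in [3], [4]. The fractional repetition code (FRC) gives each machine one block. Its random error is optimal, but its adversarial error does not decrease with $d$. The expander codes of [3] have adversarial error $O(1/d)$. Further constructions for the adversarial model appear in [6], [7].

Besides [1], the closest work is that of DeMichele, Glasgow and Moreira [5]. Their Augmented Biregular Code was the first to combine random error $p^{d-o(d)}$ with adversarial error $\Theta(p/d)$. It is a random construction, analyzed through the linear dependencies of sparse random matrices. Theorem V.1 applies to every matrix satisfying a deterministic condition, removes the $o(d)$ from the exponent, and determines the covariance matrix.

Our proofs borrow several ideas. The description of $\alpha^*$ by bipartite components is from [1]. Exponential clocks on the edges of a highly connected graph go back to Lomonosov and Polesskii [8]. Counting cuts by showing that a random experiment produces each one with substantial probability is due to Karger (see [9]), and Easo, Severo and Tassion [10] use a percolation cluster for this purpose. Lemma IV.3 uses Mader's method of atoms [11], and its first part is known from work on restricted edge-connectivity [12]. Claim A.2 is an inequality of the kind proved by Li and Liu [13], whose case distinction we follow. Section V uses generalized Hamming weights to follow erasure decoding, as Didier does [14]. It also uses unique-neighbor expansion [15] and stopping sets [16].

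### C. Organization

Section II defines the assignments, and Section III describes $\alpha^*$. Sections IV and V prove the two main theorems. Sections VI and VII treat adversarial stragglers and convergence, and Section VIII lists open questions. Three proofs are given in the appendices.

### D. Notation

Graphs are finite and simple. We write $\partial X$ for the set of edges leaving a vertex set $X$. The spectral gap $\lambda$ is the difference between the two largest adjacency eigenvalues. The symbol $|\cdot|_2$ denotes the Euclidean or operator norm.

Throughout Sections III–V and Appendices A–B, we assume that $0<p<1$ and
$$d\ge c_0,\qquad p^d\le d^{-c_0},\tag{$\star$}$$
where $c_0$ is a sufficiently large absolute constant. For fixed $p$, this holds for all large $d$. We put $t=\ln(1/p)$, so that $t\ge c_0(\ln d)/d$. We use the following consequence of $(\star)$ without comment: for each absolute constant $a$ that occurs, $a\,d^ap^{-a}\le p^{-d/1000}$.

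## II. Our Construction

**Definition II.1.** A *$(d,\ell)$-assignment* is a matrix $A\in\{0,1\}^{n\times m}$ with $d$ ones in every row and $\ell$ ones in every column, in which two blocks share at most one machine.

For such a matrix $nd=m\ell$, and two machines share at most one block. Moreover $AA^T=dI+B$, where $B$ is the adjacency matrix of a $d(\ell-1)$-regular graph, the *block graph*. When $\ell=2$, the matrix $A$ is the incidence matrix of its block graph. These are the graph schemes of [1]. Each machine stores a $d/m$ fraction of the data, whatever the value of $\ell$.

**Definition II.2.** A $(d,\ell)$-assignment is *expanding* if all eigenvalues of $AA^T$ on $\mathbf 1^\perp$ lie in $[3d/4,\,5d/4]$.

Appendix C derives the next statement from known results.

**Proposition II.3.** *Fix $d$ and $\ell$ with $2\le\ell\le d/150$. There is a deterministic algorithm that, given $n$, outputs in time $\mathrm{poly}(n)$ an expanding $(d,\ell)$-assignment with $n'$ blocks, where $n'/n\to1$ as $n\to\infty$.*

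## III. Characterization of $\alpha^*$

Let $A$ be a $(d,\ell)$-assignment with $\ell\le d$, and define
$$K=\{x\in\mathbb R^n:(A^Tx)_j=0\text{ for all }j\notin S\},\qquad r=\mathbf 1-\alpha^*.$$
The residual $r$ is the orthogonal projection of $\mathbf 1$ onto $K$. In particular,
$$\langle r,\mathbf 1\rangle=|r|_2^2\le n.\tag{1}$$

A block $i$ is *lost* if all its machines straggle. In that case $e_i\in K$ and $r_i=1$. Let $z$ be the indicator vector of the lost blocks, so that $\mathbb Ez=p^d\mathbf 1$. We will show that $z$ accounts for nearly all of $r$.

**Lemma III.1.** *If $y$ is any random vector with $|\mathrm{Cov}(y)|_2\le\eta\le p^d$, then*
$$|\mathrm{Cov}(z+y)-p^dI|_2\le d^2p^{2d-1}+4\sqrt{\eta p^d}.$$

*Proof.* We have $\mathrm{Cov}(z)=p^d(1-p^d)I+p^{2d-1}(1-p)B$. Hence $|\mathrm{Cov}(z)-p^dI|_2\le d^2p^{2d-1}\le p^d$. For a unit vector $x$, Cauchy–Schwarz shows that the variances of $\langle x,z+y\rangle$ and $\langle x,z\rangle$ differ by at most $2\sqrt{2p^d\eta}+\eta$. ∎

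To bound $\mathrm{Cov}(y)$ we use the Efron–Stein inequality [17, Chapter 3]. If $g$ is a function of independent variables, and each $g^{(j)}$ is a function that does not depend on the $j$th variable, then
$$\mathrm{Var}(g)\le\sum_j\mathbb E\big(g-g^{(j)}\big)^2.\tag{2}$$

Let $F\subseteq S$ be the set of machines whose columns are not orthogonal to $K$. Give the machines independent exponential finishing times of mean $1$. Define $K_s$ and $F_s$ by treating the machines unfinished at time $s$ as stragglers. Time $s=t$ gives the random straggler model. Both $K_s$ and $F_s$ decrease with $s$. They change only when a machine of $F_s$ finishes, and then $\dim K_s$ drops by exactly one. Therefore
$$\frac{d}{ds}\,\mathbb E\dim K_s=-\mathbb E|F_s|.\tag{3}$$

Finally, suppose that $A$ is the incidence matrix of a graph $G$, and let $G(p)$ be the spanning subgraph of surviving edges. A vector in $K$ changes sign along every edge of $G(p)$. So $K$ has an orthogonal basis consisting of one vector $\mathbf 1_L-\mathbf 1_R$ for each bipartite component $C=L\cup R$, including isolated vertices. As in [1, Section III], it follows that
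$$r=\sum_C r_C,\qquad r_C=\frac{|L|-|R|}{|C|}(\mathbf 1_L-\mathbf 1_R),\qquad |r_C|_2^2=\frac{(|L|-|R|)^2}{|C|}.\tag{4}$$

## IV. The Decoding Error under Random Stragglers: Graphs

**Theorem IV.1.** *Assume $(\star)$. Let $A$ be the incidence matrix of any $d$-regular vertex-transitive graph $G$. Then the random decoding error $\varepsilon$ satisfies*
$$p^d\le\varepsilon\le\Big(1+\frac1d\Big)p^d,$$
*and the following hold.*

1. $\mathbb E[\alpha^*]=(1-\varepsilon)\mathbf 1$.
2. $\mathrm{Var}(\alpha_i^*)=\varepsilon(1-\varepsilon)$ *for every $i$.*
3. *If $G$ has spectral gap $\lambda\ge p^{d/300}$, then $|\mathrm{Cov}(\alpha^*)|_2\le(1+11/\sqrt d)\,p^d$.*

**Remark IV.2 (Tightness).** The covariance norm is at least $\varepsilon(1-\varepsilon)$, so statement 3 is asymptotically exact. In $K_{d,d}$ with $p$ fixed, an isolated vertex leaves behind one component of imbalance $1$ with conditional probability $1-o(1)$. There (4) gives $\varepsilon\ge(1+\frac{1-o(1)}{2d})p^d$.

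We may assume that $G$ is connected, by treating its components separately. Define $\Gamma=G$ if $G$ is bipartite. Otherwise let $\Gamma$ be the bipartite double cover, with vertices $(v,\pm)$ and an edge from $(u,+)$ to $(v,-)$ whenever $uv$ is an edge of $G$. In both cases $\Gamma$ is connected, bipartite, $d$-regular and vertex-transitive. Let $\nu$ be its number of vertices.

The *imbalance* $b(X)$ of $X\subseteq V(\Gamma)$ is the absolute difference between the numbers of its vertices on the two sides. Counting edges from each side gives
$$d\,b(X)\le|\partial X|.\tag{5}$$
The *cost* $c(X)$ is $|\partial X|$ if $G$ is bipartite, and $|\partial X|/2$ otherwise.

A bipartite component $C=L\cup R$ of $G(p)$ is *represented* by a connected set $X_C\subseteq V(\Gamma)$. If $G$ is bipartite, then $X_C=C$. Otherwise $X_C=(L\times\{+\})\cup(R\times\{-\})$, and exchanging $L$ and $R$ gives a second, isomorphic representative. The set $X_C$ has the same size and imbalance as $C$.

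Every edge of $\partial X_C$ lies over a machine in $F$. Two facts follow. First, a given set $X$ represents a component with probability at most $p^{c(X)}$. Second, taking one representative per component,
$$\sum_C|\partial X_C|\le2|F|,\tag{6}$$
since each machine is counted at most once for each of its endpoints.

The proof of the theorem rests on three results. The first, proved in Appendix B, says that an unbalanced set has a large boundary.

**Lemma IV.3.** *Let $X\subseteq V(\Gamma)$ and $k=\min(|X|,\nu-|X|)$.*

1. *If $k\ge2$, then $|\partial X|\ge2d-2$. In particular, $\Gamma$ is $d$-edge-connected.*
2. *If $k\ge3$ and $b(X)\ne0$, then $|\partial X|\ge5d/2$.*

Put $\tau=d\,p^{d/200}$. Call a connected set $X\subseteq V(\Gamma)$ *rare* if
$$c(X)\ge5d/4\qquad\text{and}\qquad|\partial X|\ge\tau|X|.$$
A component of $G(p)$ is rare if it is bipartite and its representatives are rare. Let $C_v$ be the component containing $v$.

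**Proposition IV.4.** *For every vertex $v$, $\ \mathbb E\big[|C_v|^2\,\mathbf 1\{C_v\text{ is rare}\}\big]\le p^{1.1d}$.*

Without expansion, there may also be large components whose boundary is tiny compared with their size. These need not be unlikely. Their imbalance, however, is spread over many vertices, and the following estimate suffices for them.

**Proposition IV.5.** $\mathbb E|F|\le3d^2np^{d-1}$.

We first deduce the theorem, and then prove the two propositions.

*Proof of Theorem IV.1.* By transitivity and (1), $\mathbb Er_i=\mathbb Er_i^2=\varepsilon$ for all $i$. This gives statements 1 and 2.

We estimate $n\varepsilon=\mathbb E|r|_2^2$ using (4). Only unbalanced bipartite components contribute. Isolated vertices contribute exactly $np^d$, which proves the lower bound.

If $G$ is bipartite, then $n\ge2d$, and a component of size $n-1$ exists with probability at most $np^d$. Such a component contributes $1/(n-1)$, so its expected contribution is at most $np^d/(2d-1)$.

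Every other unbalanced component has cost at least $5d/4$. If $G$ is bipartite, this follows from Lemma IV.3(1), because $G$ itself is balanced. Otherwise it follows from Lemma IV.3(2), because a component with two vertices is balanced and $|X_C|\le\nu/2$. So each remaining component is rare or has $|\partial X_C|<\tau|C|$.

A rare component contributes at most $|C|$. By Proposition IV.4, the expected total from rare components is at most $np^{1.1d}$.

If $|\partial X_C|<\tau|C|$, then (5) gives
$$|r_C|_2^2\le\frac{|\partial X_C|^2}{d^2|C|}\le\frac{\tau|\partial X_C|}{d^2}.$$
By (6) and Proposition IV.5, the expected total from these components is at most $6\tau np^{d-1}$. Altogether,
$$\varepsilon\le p^d\Big(1+\frac1{2d-1}+p^{0.1d}+6d\,p^{d/200-1}\Big)\le\Big(1+\frac1d\Big)p^d.$$

Statement 3 is deduced from Proposition IV.4 in Appendix A. ∎

*Proof of Proposition IV.4.* Put $\delta=t/100$, so that $\tau=de^{-\delta d/2}$. By $(\star)$, we have $1-e^{-\delta}\ge1/d$, and $\delta h\ge2\ln h$ for all $h\ge d$.

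**Claim IV.6.** *For $h\ge1$, each vertex $u$ of $\Gamma$ lies in at most $e^{3\delta h}$ connected sets $X$ with $|\partial X|=h$ and $|X|\le h/\tau$.*

*Proof.* Consider an auxiliary experiment in which the edges of $\Gamma$ open at independent exponential times of mean $1$. Fix such a set $X$. Let $k_s$ be the number of components of the open subgraph of $\Gamma[X]$ at time $s$.

By Lemma IV.3(1), each of these components has at least $d$ boundary edges in $\Gamma$. So at least $(dk_s-h)/2$ edges of $\Gamma[X]$ join distinct components, and opening any one of them reduces $k_s$ by one. Hence $\frac d{ds}\mathbb Ek_s\le-(d\,\mathbb Ek_s-h)/2$, which gives
$$\mathbb Ek_\delta\le\frac hd+|X|e^{-\delta d/2}\le\frac{2h}d.$$

At time $\delta$, choose $k_\delta-1$ closed edges of $\Gamma[X]$ that join the components into one. They open by time $2\delta$ independently, each with probability at least $1/d$. By Jensen's inequality, the open subgraph of $\Gamma[X]$ is connected at time $2\delta$ with probability at least
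$$\mathbb E\,d^{-k_\delta}\ge d^{-2h/d}\ge e^{-\delta h}.$$

Independently, all edges of $\partial X$ are still closed with probability $e^{-2\delta h}$. Thus $X$ is the open component of $u$ at time $2\delta$ with probability at least $e^{-3\delta h}$. These events are disjoint for distinct $X$, which proves the claim. ∎

Fix a vertex $u$ of $\Gamma$ over $v$. If $C_v$ is rare, then it has a rare representative containing $u$. So it suffices to bound the sum of $|X|^2p^{c(X)}$ over rare sets $X\ni u$.

Consider those with $|\partial X|=h$, and let $c\ge h/2$ be their common cost. Since $h\ge d$, they satisfy $|X|^2\le h^2e^{\delta d}\le e^{2\delta h}$. By the claim, they contribute at most $e^{5\delta h}p^c\le p^{0.9c}$. Summing over $c\in\frac12\mathbb Z$ with $c\ge5d/4$ gives at most
$$\frac{p^{9d/8}}{1-p^{0.45}}\le d\,p^{9d/8}\le p^{1.1d}.\qquad∎$$

*Proof of Proposition IV.5.* Use the process of Section III. Let $k_s=\dim K_s-1$ if $G$ is bipartite, and $k_s=\dim K_s$ otherwise. In both cases $k_s\ge0$. Let $i_s$ be the number of isolated vertices, so that $\mathbb Ei_s=ne^{-ds}$.

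At least $k_s-i_s$ bipartite components satisfy $2\le|X_C|\le\nu/2$. Lemma IV.3(1) and (6) therefore give $|F_s|\ge(d-1)(k_s-i_s)$. By (3),
$$\frac d{ds}\Big(e^{(d-1)s}\,\mathbb Ek_s\Big)\le(d-1)ne^{-s}.$$
Since $k_0\le n$, we obtain $\mathbb Ek_s\le dne^{-(d-1)s}$. Finally, $F_s$ is decreasing and $t\ge1/d$, so
$$\frac1d\,\mathbb E|F_t|\le\int_{t-1/d}^t\mathbb E|F_s|\,ds\le\mathbb Ek_{t-1/d}\le3dnp^{d-1}.\qquad∎$$

## V. The Decoding Error under Random Stragglers: Many Blocks per Machine

**Theorem V.1.** *Assume $(\star)$. Let $A$ be any expanding $(d,\ell)$-assignment with*
$$2\le\ell\le\frac{(1-p)d}{150}\qquad\text{and}\qquad n\ge1200\,\ell^3.$$
*Then the following hold.*

1. $|\mathbb E[\alpha_i^*]-(1-p^d)|\le p^{1.9d}$ *for every $i$.*
2. $p^d\le\mathbb E[(\alpha_i^*-1)^2]\le p^d+p^{1.9d}$ *for every $i$.*
3. $|\mathrm{Cov}(\alpha^*)-p^dI|_2\le p^{1.4d}$.

**Remark V.2.** Suppose that the blocks contain $N$ data points in total. Indexing the covariance by points instead of blocks multiplies its norm by the block size $dN/(\ell m)$. For equal $N$, $m$ and $d$, the codes above therefore improve on the FRC by a factor of $(1-o(1))\ell$ in this norm, even under random stragglers. If $N=m$ and $\ell=\Theta(d)$ divides $d$, they are within a constant factor of the lower bound $p^d/(1-p^d)$.

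For $\ell\ge3$, formula (4) is not available. In its place we show that $K$ is supported on small clusters of blocks. Let $U$ be the union of the supports of the vectors in $K$, and put
$$D=\frac m{100\ell^2}=\frac{nd}{100\ell^3}.$$

**Proposition V.3.** $\Pr[|F|>D]\le p^{2d}/(nm)$.

**Proposition V.4.** *If $|F|\le D$, then $|U|\le n/(16\ell)$.*

Call a set $W$ of blocks a *stopping set* if every machine that holds exactly one block of $W$ straggles. Let $\mathcal W$ be the family of sets $W$ that are connected in the block graph and satisfy $2\le|W|\le n/(16\ell)$.

**Lemma V.5.** *For every block $i$,*
$$\sum_{W\in\mathcal W,\ W\ni i}|W|^2\Pr[W\text{ is a stopping set}]\le p^{1.95d}.$$

*Proof of Theorem V.1.* Put $y=r-z$. This vector vanishes on the lost blocks and agrees with $r$ elsewhere. Call the components of $U$ in the block graph *clusters*. Every machine meets at most one cluster.

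A surviving machine cannot hold exactly one block $i$ of $U$, because this would force $x_i=0$ for all $x\in K$. So every cluster is a stopping set.

The restriction of a vector in $K$ to a cluster again lies in $K$. Thus $K$ is the orthogonal sum of spaces $K_W$ supported on the clusters $W$. The restriction of $r$ to $W$ is the projection of $\mathbf 1_W$ onto $K_W$, so
$$\sum_{i\in W}y_i^2\le|W|.\tag{7}$$
A cluster of size one is a lost block, and $y$ vanishes there. When $|F|\le D$, all other clusters belong to $\mathcal W$, by Proposition V.4. In every case $|y|_2^2\le n$. Hence Lemma V.5 and Proposition V.3 give
$$\max\big(\mathbb E|y_i|,\ \mathbb Ey_i^2\big)\le p^{1.95d}+n\Pr[|F|>D]\le p^{1.9d}.$$
Since $r_i=z_i+y_i$ and $r_i^2=z_i+y_i^2$, statements 1 and 2 follow.

For statement 3, fix a unit vector $x$. Apply (2) with $g(S)=\langle x,y(S)\rangle$ and $g^{(j)}(S)=g(S\setminus\{j\})$. If machine $j$ meets no cluster, then removing it from $S$ changes neither $K$ nor $z$.

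If $j$ meets the cluster $W$, then its removal replaces $K_W$ by a subspace and leaves the other summands unchanged. It changes $z$ only inside $W$. So $y$ changes only on $W$, and by at most $2\sqrt{|W|}$ in norm, since (7) holds both before and after. When $|W|=1$, the vector $y$ does not change at all.

At most $d|W|$ machines meet $W$. On the event $|F|\le D$, we therefore have
$$\sum_j\big(g-g^{(j)}\big)^2\le4d\sum_{\text{clusters }W\in\mathcal W}|W|^2\sum_{i\in W}x_i^2.$$
Off this event, the left side is at most $4nm$. Thus $\mathrm{Var}(g)\le4dp^{1.95d}+4p^{2d}\le p^{1.9d}$, and Lemma III.1 gives statement 3. ∎

We now prove the three supporting results. Definition II.2 implies that, for all $u\in\mathbb R^n$ and $w\in\mathbb R^m$,
$$AA^T\succeq\tfrac{3d}4I,\tag{8}$$
$$u^TBu\le\tfrac d4|u|_2^2+\tfrac{d\ell}n\langle u,\mathbf 1\rangle^2,\tag{9}$$
$$|Aw|_2^2\le\tfrac{5d}4|w|_2^2+\tfrac{d\ell}m\langle w,\mathbf 1\rangle^2.\tag{10}$$

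*Proof of Proposition V.3.* We begin with a lower bound on the generalized Hamming weights of the row space of $A$.

**Claim V.6.** *For every set of stragglers, if $\dim K=k$, then*
$$|F|\ge\min\Big(\frac{dk}{10},\ \frac d{3\ell}\sqrt{kn}\Big).$$

*Proof.* Let $H$ be the principal submatrix of $A^TA-\ell I$ indexed by $F$. The space $A^TK$ is supported on $F$. By (8), it has dimension $k$, and each of its vectors $w=A^Tx$ satisfies
$$|Aw|_2^2=x^T(AA^T)^2x\ge\tfrac{3d}4|w|_2^2.$$
So $H$ has at least $k$ eigenvalues that are at least $3d/4-\ell\ge d/2$.

Two machines share at most one block, so the entries of $H$ are $0$ and $1$. The sum of their squares is therefore equal to their sum. By (10),
$$\frac{kd^2}4\le\mathrm{Tr}(H^2)=\mathbf 1^TH\mathbf 1\le|A\mathbf 1_F|_2^2\le\frac{5d}4|F|+\frac{d\ell}m|F|^2.$$
One of the last two terms is at least $kd^2/8$. The claim follows, using $m=nd/\ell$. ∎

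In the process of Section III, let $T$ be the first time at which $|F_s|\le D$. Before time $T$, the dimension of $K_s$ drops from $k$ to $k-1$ at rate $|F_s|\ge\rho_k$, where $\rho_k$ is the maximum of $D$ and the bound in Claim V.6. Also, $F_s$ is empty once the dimension is zero. So $T$ is stochastically dominated by a sum of independent exponential variables with rates $\rho_1,\dots,\rho_n$.

Comparing sums with integrals, and using $\ell\ge2$ and $t\ge1-p$, we get
$$\sum_{k=1}^n\frac1{\rho_k}\le\sum_{k=1}^n\min\Big(\frac1D,\frac{10}{dk}\Big)+\sum_{k=1}^n\frac{3\ell}{d\sqrt{kn}}\le\frac{10}d\big(1+\ln(10\ell^3)\big)+\frac{6\ell}d\le\frac{33\ell}d\le\frac t4.$$
Since $(1-a)^{-1}\le e^{2a}$ for $0\le a\le1/2$,
$$\mathbb Ee^{DT/2}\le\prod_k\Big(1-\frac D{2\rho_k}\Big)^{-1}\le e^{Dt/4}.$$
Markov's inequality now gives $\Pr[|F|>D]=\Pr[T>t]\le p^{D/4}$.

Write $D/4=da$, where $a=n/(400\ell^3)\ge3$. The function $a^2p^{da}$ decreases for $a\ge3$, so
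$$nm\,p^{D/4}\le d(400d^3)^2a^2p^{da}\le9d(400d^3)^2p^{3d}\le p^{2d}.\qquad∎$$

*Proof of Proposition V.4.* For a set $Y$ of blocks, let $N(Y)$ be the set of machines that meet $Y$. Start with $Y=\emptyset$. As long as some block outside $Y$ has more than $d/4$ of its machines in $F\cup N(Y)$, add it to $Y$.

Consider a stage at which $h=|Y|\le n/(8\ell)$, and let $h_j$ be the number of blocks of $Y$ held by machine $j$. Count the incident pairs $(i,j)$ such that $i\in Y$ and $j$ was already in $F\cup N(Y)$ when $i$ was added. There are at least $hd/4$ such pairs. Machine $j$ occurs in at most $\mathbf 1\{j\in F\}+\binom{h_j}2$ of them. By (9),
$$\frac{hd}4\le|F|+\frac12\mathbf 1_Y^TB\mathbf 1_Y\le|F|+\frac{hd}8+\frac{hd}{16}.$$
Thus $h\le16D/d\le n/(16\ell)$. Since $h$ increases in steps of one, the process stops with $|Y|\le16D/d$. At that point, the set $F'=F\cup N(Y)$ has size at most $17D$.

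Let $A'$ be the submatrix of $A$ with rows outside $Y$ and columns in $F'$. Its row sums are at most $d/4$. We claim that $\sigma=|A'|_2$ satisfies $\sigma^2<3d/4$.

Suppose otherwise. Since $A'$ is nonnegative, it has nonnegative unit top singular vectors $u,w$, with $A'w=\sigma u$. Its column sums are at most $\ell$, so $\sigma\langle u,\mathbf 1\rangle\le\ell\sqrt{17D}$. Moreover, $A'A'^T$ is bounded entrywise by the corresponding submatrix of $\frac d4I+B$. Extending $u$ by zeros and using (9), we find
$$\sigma^2\le\frac d4+\frac d4+\frac{17d\ell^3D}{n\sigma^2}=\frac d2+\frac{17d^2}{100\sigma^2}<\frac{3d}4,$$
a contradiction.

Now let $x\in K$, and obtain $x'$ from $x$ by setting the entries in $Y$ to zero. For $j\notin F'$ we have $(A^Tx')_j=(A^Tx)_j=0$. Hence, by (8),
$$\tfrac{3d}4|x'|_2^2\le|A^Tx'|_2^2\le\sigma^2|x'|_2^2.$$
This forces $x'=0$. Therefore $U\subseteq Y$. ∎

*Proof of Lemma V.5.* At most $d^2$ sets of size two in $\mathcal W$ contain $i$. Each is a stopping set with probability $p^{2d-2}$.

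Now let $W\in\mathcal W$ have size $k\ge3$, and let $h_j$ be the number of its blocks held by machine $j$. Since $h_j\le h_j(h_j-1)$ when $h_j\ge2$, the number of machines with $h_j=1$ is at least
$$dk-\mathbf 1_W^TB\mathbf 1_W\ge dk-\frac{dk}4-\frac{dk}{16}=\frac{11dk}{16}.$$
A connected set of size $k$ containing $i$ is traced by a walk of length $2k-2$ from $i$. So there are at most $d^{4k}$ such sets. The sum in the lemma is therefore at most
$$4d^2p^{2d-2}+\sum_{k\ge3}k^2d^{4k}p^{11dk/16}\le4d^2p^{2d-2}+\sum_{k\ge3}p^{2dk/3}\le p^{1.95d}.\qquad∎$$

## VI. The Decoding Error under Adversarial Stragglers

The spectral argument of [3] and [1, Section V] applies directly to expanding assignments.

**Corollary VI.1.** *Fix $p\in(0,1)$ and a sufficiently large $d$. There is an infinite family of assignments with replication factor $d$, constructible in deterministic polynomial time, that satisfy all three conclusions of Theorem V.1. For every $q<1$, their adversarial decoding error is at most*
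$$\frac{200}{(1-p)d}\cdot\frac q{1-q}.$$

*Proof.* Take $\ell=\lfloor(1-p)d/150\rfloor$, and apply Proposition II.3 and Theorem V.1. Given $s\le qm$ stragglers, set $w_j=m/(d(m-s))$ on the surviving machines and $w_j=0$ elsewhere. The vector $u=w-\mathbf 1/d$ is orthogonal to $\mathbf 1$, and $|u|_2^2=sm/(d^2(m-s))$. By (10),
$$\frac1n|Aw-\mathbf 1|_2^2=\frac1n|Au|_2^2\le\frac5{4\ell}\cdot\frac q{1-q}.$$
This is at most the stated bound when $d$ is large. ∎

## VII. Convergence with Random Stragglers

Define $\overline\alpha_i=\alpha_i^*/\mathbb E\alpha_i^*$. These unbiased coefficients are realized by rescaling the rows of $A$ while keeping the same vector $w^*$. For a vertex-transitive graph, this only changes the step size.

**Corollary VII.1.** *Let $f=\sum_if_i$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $\theta^*$. Let each $f_i$ be convex with $L'$-Lipschitz gradient, and put $\sigma^2=\sum_i|\nabla f_i(\theta^*)|_2^2$. Take an assignment covered by Theorem IV.1(3) or Theorem V.1, shuffle the blocks at random, and run gradient descent with coefficients $\overline\alpha$ drawn independently in each step. For $0<\zeta<|\theta_0-\theta^*|_2^2$ and a suitable step size, $\mathbb E|\theta_k-\theta^*|_2^2\le\zeta$ as soon as*
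$$k\ge2\log\frac{2|\theta_0-\theta^*|_2^2}{\zeta}\left(\frac L\mu+\big(1+O(d^{-1/2})\big)\,p^d\Big(\frac{L'}\mu+\frac{\sigma^2}{\mu^2\zeta}\Big)\right).$$

*Proof.* By [1, Corollary VI.2], the conclusion holds with the outer bracket replaced by
$$\frac{L+sL'}\mu+\frac n{n-1}\cdot\frac{v\sigma^2}{\mu^2\zeta},$$
where $s=|\mathrm{Cov}(\overline\alpha)|_2$ and $v=\frac1n\mathrm{Tr}\,\mathrm{Cov}(\overline\alpha)\le s$. Our theorems give $s\le(1+O(d^{-1/2}))p^d$, and $n>d$. ∎

**Remark VII.2.** The covariance bound of [1, Theorem IV.1] leaves a coefficient of at least $24$ in front of $L'/\mu$. The expression $\log^2(n)p^{2d-o(d)}$ in [1, Proposition VI.3] omits this additive constant. It cannot bound the covariance norm in general, because that norm is at least $p^d/(1-p^d)$.

## VIII. Conclusion

We determined the mean, variance and covariance norm of optimal decoding to leading order for two large classes of assignments. In both classes, almost all of the error comes from blocks with no surviving copy. Three questions remain.

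1. Does statement 3 of Theorem IV.1 hold with no assumption on the spectral gap?
2. How close to $(1-p)d$ can $\ell$ be under a deterministic spectral condition? A larger $\ell$ would improve the constant in Corollary VI.1.
3. Graph schemes can be decoded optimally in linear time [1]. Is this possible for the codes of Theorem V.1?

## Appendix A. Proof of Statement 3 of Theorem IV.1

By $(\star)$, we have $8\tau\le p^{d/300}\le\min(1,\lambda)$.

**Claim A.1.** *Let $x\in\mathbb R^n$. Let $g=\sum_Cg_C$, where the sum is over the rare components of $G(p)$. Suppose that $g_C$ depends only on the vertex set and bipartition of $C$, and that $|g_C|\le\sum_{v\in C}|x_v|$. Then $\mathrm{Var}(g)\le2dp^{1.1d}|x|_2^2$.*

*Proof.* For an edge $e$, let $g^{(e)}$ be the sum over the rare components that contain neither endpoint of $e$. This does not depend on the state of $e$, and $g-g^{(e)}$ has at most two terms. A component $C$ meets at most $d|C|$ edges. By (2) and Cauchy–Schwarz,
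$$\mathrm{Var}(g)\le2d\,\mathbb E\sum_C|C|\,g_C^2\le2d\sum_vx_v^2\,\mathbb E\big[|C_v|^2\mathbf 1\{C_v\text{ is rare}\}\big].$$
Proposition IV.4 completes the proof. ∎

Let $y$ be the sum of $r_C$ over all rare components, or over those in a given range of sizes. The entries of $r_C$ lie in $[-1,1]$, so Claim A.1 applies with $g_C=\langle x,r_C\rangle$ on the components included and $g_C=0$ on the others. Lemma III.1 then gives
$$|\mathrm{Cov}(z+y)-p^dI|_2\le p^{1.04d}.\tag{11}$$

**The non-bipartite case.** Let $\lambda_-$ be the least eigenvalue of $AA^T$. It is positive because $G$ is connected and not bipartite.

**Claim A.2 (cf. [13]).** $\lambda_-\ge\min(1,\lambda/4)$.

*Proof.* Let $P$ be the orthogonal projection onto the eigenspace of $\lambda_-$, and let $k$ be its rank. By transitivity, the vectors $\phi_v=\sqrt{n/k}\,Pe_v$ have unit length. Also,
$$\sum_{uv\in E(G)}|\phi_u+\phi_v|_2^2=\frac nk\,\mathrm{Tr}(PAA^T)=n\lambda_-.$$

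If $k=1$, there is an eigenvector with entries $\pm1$. Then $\lambda_-$ is a positive integer.

If $k\ge2$, the matrices $Q_v=\phi_v\phi_v^T$ have average $P/k$. In the Frobenius norm,
$$\sum_v|Q_v-P/k|_F^2=n(1-1/k)\ge n/2,$$
$$|Q_u-Q_v|_F^2=2-2\langle\phi_u,\phi_v\rangle^2\le2|\phi_u+\phi_v|_2^2.$$
Applying the variational definition of $\lambda$ to each entry of $Q_v$ gives $\lambda n/2\le2n\lambda_-$. ∎

Let $C=L\cup R$ be a bipartite component of $G(p)$. Suppose that $h$ edges of $G$ leave $C$, and that $h'$ edges lie inside $L$ or inside $R$. Then $|\partial X_C|=h+2h'$, and
$$2\tau|C|\le\lambda_-|C|\le|A^T(\mathbf 1_L-\mathbf 1_R)|_2^2=h+4h'\le2|\partial X_C|.$$
By Lemma IV.3(2), every unbalanced component other than an isolated vertex is therefore rare. So $r=z+y$, and (11) proves the statement.

**The bipartite case.** Let $\chi\in\{\pm1\}^n$ be the sign vector of the bipartition of $G$, so that $\langle\chi,\mathbf 1\rangle=0$. A component with $2\le|C|\le n/2$ satisfies $|\partial C|\ge\lambda|C|/2$ and $|\partial C|\ge2d-2$. Hence it is rare.

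Let $Z$ be the union of the components of size at most $n/2$, and let $r'$ be the restriction of $r$ to $Z$. By (11),
$$|\mathrm{Cov}(r')|_2\le p^d+p^{1.04d}.$$
Put $\beta=\langle\chi,r'\rangle$. By (4), $\beta=\langle\chi,\mathbf 1_Z\rangle$. Transitivity makes $\mathbb Er'$ a multiple of $\mathbf 1$, so $\mathbb E\beta=0$ and $\mathbb E\beta^2\le2np^d$.

Define $\xi$ by
$$r=\Big(I-\frac{\chi\chi^T}n\Big)r'+\xi.\tag{12}$$
If $Z$ contains every vertex, then $\beta=0$ and $\xi=0$. Otherwise the complement of $Z$ is a single component $C_*$ with more than $n/2$ vertices. Writing $\chi_*$ for the restriction of $\chi$ to $C_*$, we have $r_{C_*}=-\beta\chi_*/|C_*|$. Thus $\xi=\beta(\chi/n-\chi_*/|C_*|)$, and
$$|\xi|_2^2=\beta^2\Big(\frac1{|C_*|}-\frac1n\Big)\le\frac{2\beta^2|Z|}{n^2}\le2n.\tag{13}$$

Next we show that $Z$ is small with high probability. Write $|Z|=Z_1+Z_2$, where $Z_1$ counts the isolated vertices.

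Proposition IV.4 gives $\mathbb EZ_2\le n/d$. Claim A.1 with $x=\mathbf 1$ gives $\mathrm{Var}(Z_2)\le2dnp^{1.1d}$. By Chebyshev's inequality,
$$n\Pr[Z_2>3n/d]\le d^3p^{1.1d}.$$

If $Z_1>3n/d$, then one side of $G$ has more than $a=3n/(2d)\ge3$ isolated vertices. The $n/2$ vertices on one side are isolated independently. The binomial tail bound $\Pr[\mathrm{Bin}(N,\pi)\ge a]\le(eN\pi/a)^a$ gives
$$n\Pr[Z_1>3n/d]\le2da\,(dp^d)^a\le6d\,(dp^d)^3\le p^{2d}.$$

Splitting (13) according to whether $|Z|\le6n/d$, we obtain
$$\mathbb E|\xi|_2^2\le\frac{12}{dn}\,\mathbb E\beta^2+2d^3p^{1.1d}+2p^{2d}\le\frac{25p^d}d.$$
The matrix in (12) is an orthogonal projection. Therefore
$$|\mathrm{Cov}(r)|_2^{1/2}\le\big(p^d+p^{1.04d}\big)^{1/2}+5\sqrt{p^d/d}.$$
Squaring proves statement 3. ∎

## Appendix B. Proof of Lemma IV.3

A set of $k$ vertices in a bipartite graph spans at most $\lfloor k^2/4\rfloor$ edges. Applying this to the smaller of $X$ and its complement gives
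$$|\partial X|\ge dk-k^2/2.\tag{14}$$
This settles the case $k=2$.

Call $X$ *thin* if $k\ge3$ and $|\partial X|<5d/2$. We must show that every thin set is balanced and has at least $2d-2$ boundary edges. The right side of (14) is at least $5d/2$ for $3\le k\le3d/2$, so thin sets have $k>3d/2$.

Suppose that thin sets exist. Let $\kappa$ be the least boundary size of a thin set, and let $Y$ be a smallest thin set with $|\partial Y|=\kappa$. Then $3d/2<|Y|\le\nu/2$.

We claim that the images of $Y$ under automorphisms partition $V(\Gamma)$. Suppose that an image $Y'\ne Y$ meets $Y$. We use the standard inequalities
$$|\partial(Y\setminus Y')|+|\partial(Y'\setminus Y)|\le2\kappa,\qquad|\partial(Y\cap Y')|+|\partial(Y\cup Y')|\le2\kappa.$$
If $|Y\setminus Y'|=|Y'\setminus Y|\ge3$, the first inequality contradicts the choice of $Y$. Otherwise $|Y\cap Y'|\ge3$, and the complement of $Y\cup Y'$ has $\nu-2|Y|+|Y\cap Y'|\ge3$ vertices. Then $|\partial(Y\cup Y')|\ge\kappa$. The second inequality gives $|\partial(Y\cap Y')|\le\kappa$, again a contradiction. Since the images cover $V(\Gamma)$ by transitivity, the claim follows.

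Call these images *cells*. An automorphism that maps one vertex of $Y$ to another preserves $Y$. So all vertices of $Y$ have the same number $\kappa/|Y|$ of neighbors outside $Y$. This number is a positive integer below $5/3$, and hence equals $1$.

Each cell therefore has $\kappa$ vertices and induces a $(d-1)$-regular bipartite graph. It follows that cells are balanced and that $\kappa\ge2d-2$. This proves part 1.

Now let $X$ be thin. Suppose that $X$ splits a cell into two parts, the smaller of size $j$, so that $1\le j<5d/4$. Then $X$ cuts at least $(d-1)j-2\lfloor j^2/4\rfloor$ edges inside that cell. For $j\ge3$ this is at least $5d/2$, which is impossible. For $j\le2$ it is at least $(d-2)j$.

Summing over the cells shows that $X$ differs from a union of cells $X_0$ in at most two vertices. Since $k\ge3$, the set $X_0$ is neither empty nor all of $V(\Gamma)$, so $|\partial X_0|\ge2d-2$. Each vertex has exactly one edge leaving its cell, so at least $2d-4$ edges of $\partial X_0$ also lie in $\partial X$.

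If $X\ne X_0$, then $X$ also cuts at least $d-2$ edges inside cells. This gives $|\partial X|\ge3d-6\ge5d/2$, a contradiction. Thus $X$ is a union of cells, and so it is balanced. ∎

## Appendix C. Proof of Proposition II.3

Let
$$J=\Big[\big(\sqrt{d-1}-\sqrt{\ell-1}\big)^2,\ \big(\sqrt{d-1}+\sqrt{\ell-1}\big)^2\Big].$$
Since $2\le\ell\le d/150$, we have $J\subset[0.8d,\,1.2d]$. We use two known results, in which $d$ and $\ell$ are fixed.

1. Let $A$ be a uniformly random $0/1$ matrix with row sums $d$ and column sums $\ell<d$. With probability tending to one as its size grows, $A$ has full row rank, and all eigenvalues of $AA^T$ on $\mathbf 1^\perp$ are within $o(1)$ of $J$ [18, Theorem 4]. The number of $4$-cycles in the associated bipartite graph is asymptotically Poisson with bounded mean [19].

2. Fix $\gamma>0$ and a self-adjoint noncommutative polynomial, with matrix coefficients, in variables $Z_e$ and their adjoints. Given $k$, a deterministic $\mathrm{poly}(k)$-time algorithm produces permutation matrices of size $(1+o(1))k$ with the following property [20]. After substituting them for the $Z_e$, every eigenvalue of the polynomial, apart from those obtained by setting all $Z_e=1$, is within $\gamma$ of its spectrum in the regular representation of the free group.

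By the first result, an expanding $(d,\ell)$-assignment $A_0$ exists. Fix one; its size depends only on $d$ and $\ell$. Form $A$ by replacing each entry $1$ of $A_0$ with its own permutation matrix $Z_e$, and each entry $0$ with a zero block. A $4$-cycle in this lift would project to a $4$-cycle for $A_0$. So $A$ is a $(d,\ell)$-assignment.

Apply the second result to the polynomial $AA^T$, with $\gamma=d/20$. Setting all $Z_e=1$ gives $A_0A_0^T$. In the regular representation, $A$ becomes the biadjacency operator $A_\infty$ of a disjoint union of $(d,\ell)$-biregular trees.

Root each tree at an end, and write $A_\infty=A_1+A_2$. Here $A_1$ joins each block to its $d-1$ child machines, and $A_2$ joins each block to its parent machine. Then $|A_1^Tx|_2=\sqrt{d-1}\,|x|_2$ for all $x$, and $|A_2|_2=\sqrt{\ell-1}$. By the triangle inequality, the spectrum of $A_\infty A_\infty^T$ lies in $J$.

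Thus every eigenvalue of $AA^T$ on $\mathbf 1^\perp$ is either a nontrivial eigenvalue of $A_0A_0^T$ or lies within $d/20$ of $J$. Hence $A$ is expanding. ∎
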